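\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\longthmtitle}[1]{\mbox{} \textit{(#1):}}
\allowdisplaybreaks

\title{Exact Reduction of Constrained to Unconstrained Smooth Convex Optimization via Penalty Functions with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentiable exact penalty functions remove constraints, but they can destroy convexity. We show that convexity can be kept if the procedure that evaluates the penalty function remembers its earlier answers. Consider a solvable convex program whose objective and inequality constraints have Lipschitz gradients, with known Lipschitz constants and a known bound on a Lagrange multiplier. We answer any sequence of queries with the exact values and gradients of one convex function. This function depends on the sequence, has a Lipschitz gradient, and has the same minimizers and minimum value as the program. The $k$th query costs $\lceil\log_2k\rceil+3$ first-order evaluations of the problem data, each followed by explicit convex subproblems, whatever the dimension and the number of constraints. Every deterministic first-order method for unconstrained smooth convex minimization therefore applies unchanged. We also prove that no constant can replace the logarithm for deterministic procedures that evaluate the data near the query point. In high enough dimension, $m$ evaluations per query fail for $m+1$ linear inequalities, however large a Lipschitz constant is prescribed. With one such evaluation per query, the best dimension-independent Lipschitz constant over $N$ queries has order $N$.
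\end{abstract}

\section{Introduction}
First-order methods are usually designed for smooth problems without constraints and then adapted to constraints one at a time. A convex exact penalty function with Lipschitz gradient would make this second step unnecessary. This paper asks how much information about the problem it takes to evaluate such a function.

\emph{Literature review:} Adding a function of the constraint violation to the objective gives exactness, in general, only at the price of differentiability~\cite{Be75}. The penalty functions in~\cite{Fl70,GP79,DG89,EFOS} are differentiable and exact because they use multiplier estimates. Srivastava and Cort\'es~\cite{SC} proposed running Nesterov's method~\cite{Ne83} on one of them. They showed that it can be nonconvex for every penalty parameter, even for a convex problem with one linear equality. They gave sufficient conditions for convexity in terms of third derivatives, and left open both inequality constraints and less regular objectives. The forward-backward envelope~\cite{PB13} has a similar limitation: it is convex for quadratic objectives~\cite{GF18}, but not in general. The smoothed penalties in~\cite{TN18} are convex but inexact.

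The Moreau envelope~\cite{RW98} is convex, smooth and exact, but evaluating it is another optimization problem. Inexact evaluation calls for an error analysis of the outer method~\cite{LMH18}, and accelerated methods accumulate errors~\cite{DGN14}. The closest work to ours is that of Kerger, Molinaro, Jiang and Basu~\cite{KMJB24}, who correct inexact first-order answers online so that they become exact for a nearby convex function. The idea of online correction is theirs. Their correction need not preserve the minimizers, and in the smooth case their Lipschitz constant grows with the dimension and the number of queries. Bok and Altschuler~\cite{BA25} transfer several optimized methods to composite problems through the structure of their convergence proofs, and~\cite{LUR} transfers unconstrained methods to nonconvex programs. Dedicated accelerated methods for constrained problems appear in~\cite{Ne18,BT09,ZL,MJ}.

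\emph{Statement of contributions:} We consider convex programs with Lipschitz gradients and a known multiplier bound, and we count first-order evaluations of the data. Our first contribution is an exact reduction to unconstrained smooth convex minimization with logarithmic cost per query (Theorem~\ref{thm:upper}). It preserves the solution set, the optimal value and, up to absolute factors, the smoothness and strong convexity constants. It needs neither higher derivatives nor linear independence of the constraints, and its cost does not depend on a target accuracy.

Our second contribution is that the cost per query cannot be bounded independently of the constraints, if the procedure is deterministic and its evaluations stay near the query point (Theorem~\ref{thm:lower}). This covers all pointwise penalty formulas, and it allows adaptive evaluations and unlimited memory. In the same model we find the order of the best Lipschitz constant attainable with one evaluation per query (Theorem~\ref{thm:one}). It turns the $O(1/N^2)$ bound of Nesterov's method into $O(1/N)$.

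\section{Preliminaries}\label{sec:prelim}
This section records the tools used in the proofs.\footnote{Norms are Euclidean unless indicated. $\Pi_{\DD}$ and $I_{\DD}$ are the projection onto and the indicator function of a closed convex set $\DD$. We write $\partial h$ for the subdifferential and $e_i$ for a coordinate vector. In Section~\ref{sec:lower}, $P^*$ is the convex conjugate of $P$.}

\emph{Moreau Envelopes:} For a proper closed convex function $h$ and $t>0$, let
\[
E_th(z)=\min_x\Big\{h(x)+\frac{\|x-z\|^2}{2t}\Big\},
\]
and let $\prox_{th}(z)$ be the minimizer. The following facts are standard~\cite{RW98}. The function $E_th$ is convex and has the same minimizers and infimum as $h$. Its gradient $(z-\prox_{th}(z))/t$ is $1/t$-Lipschitz, and $\prox_{th}$ is nonexpansive. The envelope is nonincreasing in $t$, and $E_sE_th=E_{s+t}h$. If $h$ is $\mu$-strongly convex, then $E_th$ is $\mu/(1+t\mu)$-strongly convex.

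\begin{lemma}\longthmtitle{Two comparison estimates}\label{lem:compare}
Let $h_1,h_2$ be proper, closed and convex.
\begin{enumerate}[(i)]
\item If $h_1\le h_2$, $u_i=\prox_{th_i}(z)$ and $h_2(u_1)\le h_1(u_1)+c$, then $\|u_1-u_2\|^2\le tc$.
\item Suppose $h_1\le E_ah_2$ and $h_1(z)\ge E_bh_2(z)$. If $G\in\partial h_1(z)$ and $s=\|z-\prox_{bh_2}(z)\|$, then $a\|G\|\le2s$ and $s\le2b\|G\|$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Adding the strong convexity inequalities of the two proximal problems gives
\[
\|u_1-u_2\|^2/t\le(h_2-h_1)(u_1)-(h_2-h_1)(u_2)\le c,
\]
which is (i). For (ii), let $x=\prox_{bh_2}(z)$. For all $u$,
\[
\frac{s^2}{2b}+G^\top(u-z)\le h_1(u)-h_2(x)\le\frac{\|u-x\|^2}{2a}.
\]
Taking $u=x+aG$ gives $s^2/(2b)+a\|G\|^2/2\le s\|G\|$, which implies both bounds.
\end{IEEEproof}

\emph{Semiconvex Functions:} A function on an open convex subset of a Euclidean space is \emph{semiconvex} if adding some multiple of $\|\cdot\|^2$ makes it convex.

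\begin{proposition}\longthmtitle{Theorems of Alexandrov and Jensen}\label{prop:AJ}
Let $\vartheta$ be semiconvex.
\begin{enumerate}[(i)]
\item At almost every point, $\vartheta$ has a second-order Taylor expansion, and its symmetric Hessian is the derivative of $\nabla\vartheta$ relative to the set where $\nabla\vartheta$ exists~\cite[Ch.~13]{RW98}.
\item If $\vartheta$ has a strict local maximum, then the points at which $\vartheta$ plus some linear function has a local maximum form a set of positive measure~\cite[Lemma~A.3]{CIL92}.
\end{enumerate}
\end{proposition}

\section{Problem Statement}\label{sec:problem}
We study the program
\begin{equation}\label{eq:problem}
\min_{x\in\DD}\ f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,p.
\end{equation}
The set $\DD\subseteq\real^n$ is closed and convex, and it accounts for any linear equalities. The functions $f$ and $g_i$ are convex on $\real^n$, with $L_f$- and $L_g$-Lipschitz gradients, and $f$ is $\mu$-strongly convex for some $\mu\ge0$. We assume that the solution set $X^*$ is nonempty and write $f^*$ for the optimal value. We also assume that there is a multiplier $\lambda\ge0$ with
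\[
f+\textstyle\sum_i\lambda_ig_i\ge f^*\ \text{ on }\DD,\qquad\|\lambda\|_1<\Lambda.
\]
The set $\DD$ and the constants $L_f,L_g,\mu,\Lambda$ are known. Let $L=L_f+\Lambda L_g>0$. We allow $p=0$, in which case $L=L_f$.

The nonsmooth penalty function
\[
\phi=f+\Lambda g_++I_{\DD},\qquad g_+=\max\{0,g_1,\dots,g_p\},
\]
satisfies
\begin{equation}\label{eq:recover}
\phi-f^*\ge\max\{f-f^*,\ (\Lambda-\|\lambda\|_1)g_+\}.
\end{equation}
It therefore has minimum $f^*$, attained exactly on $X^*$.

A \emph{call} at $y\in\real^n$ returns the values and gradients of $f,g_1,\dots,g_p$ at $y$. A \emph{penalty oracle} is a deterministic procedure that receives \emph{queries} $z_1,z_2,\dots\in\real^n$ one at a time. After receiving $z_k$, it makes some calls and answers with $(F_k,G_k)\in\real\times\real^n$. It may remember the past, and only calls are counted.

The oracle is \emph{$K$-exact for $N\le\infty$ queries} if, for every instance of~\eqref{eq:problem} and every sequence of $N$ queries, there is $F:\real^n\to\real$ such that
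\begin{enumerate}[(a)]
\item $F$ is convex and $\nabla F$ is $KL$-Lipschitz;
\item $F$ has minimum $f^*$, attained exactly on $X^*$;
\item $F(z_k)=F_k$ and $\nabla F(z_k)=G_k$ for all $k$.
\end{enumerate}
A penalty formula is the special case in which $F$ depends only on the instance. A deterministic solver cannot detect the difference, since its run against the oracle coincides with its run on the fixed function $F$. Our aim is to make both $K$ and the number of calls small.

For the lower bounds we need one more notion. Let $p=0$ and $r\ge1$. An oracle is \emph{$r$-local} if every call $y$ made for a query $z\in\DD$ satisfies
\begin{equation}\label{eq:local}
\|y-z\|\le r\big(1+\|z-\Pi_{\DD}(z-\nabla f(z)/L)\|\big).
\end{equation}
For suitable $r$, this permits calls at $z$, finite differences with bounded steps, and any fixed number of projected gradient steps.

\begin{remark}\longthmtitle{Linear equalities}
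If $p=0$ and $\DD$ is affine, the formula $f(\Pi_{\DD}z)+\frac L2\dist(z,\DD)^2$ is $1$-exact and uses one call. The difficulty is thus due to the inequalities.
\end{remark}

\section{A Convex Penalty Function with Memory}\label{sec:upper}
The construction evaluates a Moreau envelope of $\phi$ approximately. After each query it increases the envelope parameter slightly. This lowers the envelope enough that later information cannot contradict the answer just given, and it leaves the minimizers and the minimum unchanged.

\subsection{Construction and Exactness}
A call at $y$ determines the model
\begin{align*}
\phi_y(x)&=f(y)+\nabla f(y)^\top(x-y)+\tfrac\mu2\|x-y\|^2+I_{\DD}(x)\\
&\quad+\Lambda\max\big\{0,\max_i\,[g_i(y)+\nabla g_i(y)^\top(x-y)]\big\},
\end{align*}
which satisfies
\begin{equation}\label{eq:model}
\phi_y\le\phi\le\phi_y+\tfrac L2\|\cdot-y\|^2.
\end{equation}
Choose $K\ge36$ and positive integers $m_k$ with
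\begin{equation}\label{eq:budget}
\sum_{k=1}^N(9/K)^{m_k}\le\frac1{32}.
\end{equation}
Set $\beta=1/(KL)$, $\mu'=\mu/(1+2\beta\mu)$, and
\[
t_1=\beta,\qquad t_{k+1}=t_k+32\beta(9/K)^{m_k}.
\]
All $t_k$ lie in $[\beta,2\beta]$. The oracle stores one function $\ell_k$ per query, like the aggregate cut of a bundle method. On receiving $z_k$, it sets $y^1=z_k$. For $j=1,\dots,m_k$, it calls at $y^j$ and computes
\begin{subequations}\label{eq:oracle}
\begin{align}
\Psi^j&=\max\{\ell_1,\dots,\ell_{k-1},E_{t_k}\phi_{y^j}\},\\
u^j&=\prox_{\beta\Psi^j}(z_k),\\
y^{j+1}&=\prox_{t_k\phi_{y^j}}(u^j).
\end{align}
\end{subequations}
Let $u_k=u^{m_k}$, $v_k=\Psi^{m_k}(u_k)$ and $x_k=y^{m_k+1}$. The answer and the stored function are
\begin{align*}
G_k&=(z_k-u_k)/\beta,\qquad F_k=v_k+\tfrac\beta2\|G_k\|^2,\\
\ell_k(u)&=v_k+G_k^\top(u-u_k)+\tfrac{\mu'}2\|u-u_k\|^2.
\end{align*}

\begin{theorem}\longthmtitle{Exact smooth convex reformulation}\label{thm:upper}
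Under the assumptions of Section~\ref{sec:problem}, let $K\ge36$ and let~\eqref{eq:budget} hold. Then the oracle~\eqref{eq:oracle} is $K$-exact for $N$ queries. The function $F$ can be chosen $\frac{12}{13}\mu$-strongly convex, with
\begin{equation}\label{eq:sandwich}
E_{3\beta}\phi\le F\le E_{2\beta}\phi.
\end{equation}
The points $x_k\in\DD$ satisfy
\begin{equation}\label{eq:decode}
\phi(x_k)+\frac{\|x_k-z_k\|^2}{6\beta}\le F(z_k).
\end{equation}
If $p=0$, the oracle is $27$-local.
\end{theorem}
\begin{IEEEproof}
The function $\Psi^{m_k}$ is $\mu'$-strongly convex and has subgradient $G_k$ at $u_k$. Hence
\begin{equation}\label{eq:cut}
\ell_k\le\Psi^{m_k}\le\max\{\ell_1,\dots,\ell_{k-1},E_{t_k}\phi\}.
\end{equation}
By induction, $\ell_k\le E_\beta\phi$ for all $k$. The main step is to prove
\begin{equation}\label{eq:key}
\phi(x_k)+\frac{\|x_k-u_k\|^2}{2t_{k+1}}\le v_k.
\end{equation}

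Fix $k$ and write $z,t,m$ for $z_k,t_k,m_k$. Let $\Psi$ be the right-hand side of~\eqref{eq:cut}, and set
\[
\bar u=\prox_{\beta\Psi}(z),\quad\bar x=\prox_{t\phi}(\bar u),\quad s=\|\bar u-\bar x\|.
\]
Since $E_t\phi\le\Psi\le E_\beta\phi$, Lemma~\ref{lem:compare}(ii) at $\bar u$ gives
\begin{equation}\label{eq:scale}
\|z-\bar u\|\le2s,\qquad s\le4\|z-\bar u\|.
\end{equation}
In particular, $\|y^1-\bar x\|\le3s$.

Let $\epsilon_j=\|y^{j+1}-y^j\|/\sqrt{2K}$. By~\eqref{eq:model},
\begin{equation}\label{eq:error}
\phi(y^{j+1})\le\phi_{y^j}(y^{j+1})+\epsilon_j^2/\beta.
\end{equation}
Using $y^{j+1}$ as a candidate in the definition of $E_t\phi(u^j)$ yields $\Psi(u^j)\le\Psi^j(u^j)+\epsilon_j^2/\beta$. Two applications of Lemma~\ref{lem:compare}(i) now give
\begin{equation}\label{eq:two}
\|u^j-\bar u\|\le\epsilon_j,\quad\|y^{j+1}-\prox_{t\phi}(u^j)\|\le\sqrt2\,\epsilon_j.
\end{equation}
Thus $\|y^{j+1}-\bar x\|\le(1+\sqrt2)\epsilon_j$, and so
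\[
\sqrt{2K}\,\epsilon_j\le(1+\sqrt2)\epsilon_j+\|y^j-\bar x\|.
\]
For $K\ge36$ this implies $\epsilon_j\le\|y^j-\bar x\|/\sqrt K$. With $\rho=3/\sqrt K$, induction gives
\begin{equation}\label{eq:contract}
\|y^j-\bar x\|\le3\rho^{j-1}s,\qquad\epsilon_j\le\rho^js.
\end{equation}
The map $u\mapsto u-\prox_{t\phi}(u)$ is nonexpansive, and $\rho^{2m}\le1/32$ by~\eqref{eq:budget}. So~\eqref{eq:two} gives
\[
\|x_k-u_k\|\ge s-(1+\sqrt2)\epsilon_m\ge s/2.
\]
Therefore
\[
\Big(\frac1{2t_k}-\frac1{2t_{k+1}}\Big)\|x_k-u_k\|^2
\ge\frac{32\beta\rho^{2m}}{8\beta^2}\cdot\frac{s^2}4\ge\frac{\epsilon_m^2}\beta.
\]
Together with~\eqref{eq:error}, this bounds the left-hand side of~\eqref{eq:key} by $E_t\phi_{y^m}(u_k)\le v_k$, as required.

Now define
\[
\psi=\max\{E_{2\beta}\phi,\ \sup_k\ell_k\},\qquad F=E_\beta\psi.
\]
The function $\psi$ is $\mu'$-strongly convex and lies between $E_{2\beta}\phi$ and $E_\beta\phi$. This gives (a) and~\eqref{eq:sandwich}, and~\eqref{eq:sandwich} implies (b). Moreover, $F$ is strongly convex with parameter $\mu/(1+3\beta\mu)\ge12\mu/13$.

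To prove (c), we show that $\psi(u_k)=v_k$. By construction, $\ell_k(u_k)=v_k$ and $\ell_i(u_k)\le v_k$ for $i<k$. By~\eqref{eq:key}, $E_{t'}\phi(u_k)\le v_k$ for every $t'\ge t_{k+1}$, including $t'=2\beta$. Induction with~\eqref{eq:cut} then gives $\ell_i(u_k)\le v_k$ for all $i>k$. So $\ell_k$ touches $\psi$ from below at $u_k$, and $G_k\in\partial\psi(u_k)$. Hence $u_k=\prox_{\beta\psi}(z_k)$, which is (c). Inequality~\eqref{eq:decode} follows from~\eqref{eq:key} and
\[
\frac{\|x_k-z_k\|^2}{6\beta}\le\frac{\|x_k-u_k\|^2}{4\beta}+\frac{\|u_k-z_k\|^2}{2\beta}.
\]

Finally, let $p=0$, $z\in\DD$ and $\hat x=\prox_{3\beta\phi}(z)$. The function $E_\beta\Psi$ lies between $E_{3\beta}\phi$ and $E_{2\beta}\phi$, so Lemma~\ref{lem:compare}(ii) gives $\|z-\bar u\|\le\|z-\hat x\|$. By~\eqref{eq:scale} and~\eqref{eq:contract}, $\|y^j-z\|\le6s\le24\|z-\hat x\|$. Since $\hat x=\Pi_{\DD}(z-3\beta\nabla f(\hat x))$ and $3\beta L\le1/12$,
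\[
\|z-\hat x\|\le\tfrac{12}{11}\|z-\Pi_{\DD}(z-3\beta\nabla f(z))\|.
\]
The length of a projected gradient step from a point of $\DD$ is nondecreasing in the stepsize. Thus~\eqref{eq:local} holds with $r=27$.
\end{IEEEproof}

\subsection{Transfer of Unconstrained Methods}
Two choices of parameters are of particular interest.

\begin{corollary}\longthmtitle{Cost of the reduction}\label{co:cost}
\begin{enumerate}[(i)]
\item With $\lceil\log_2k\rceil+3$ calls at the $k$th query, the oracle is $36$-exact for infinitely many queries.
\item With $m$ calls per query and $K=\max\{36,9(32N)^{1/m}\}$, it is $K$-exact for $N$ queries.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Both choices satisfy~\eqref{eq:budget}. In (i), the sum is at most $\sum_k1/(64k^2)<1/32$.
\end{IEEEproof}

Consequently, any guarantee that a deterministic first-order method enjoys on all convex functions with Lipschitz gradient holds for its run against the oracle. The method may use line searches, restarts or any other adaptive rule. Statements about infinite runs, such as convergence of the iterates, transfer too.

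For example, perform $N$ steps of Nesterov's method with stepsize $1/(36L)$ from any $z_1\in\real^n$, and submit its output as query $N+1$. The standard bound~\cite{Ne83,BT09} and~\eqref{eq:decode} give
\[
\phi(x_{N+1})-f^*\le\frac{72L\dist(z_1,X^*)^2}{(N+1)^2}.
\]
By~\eqref{eq:recover}, this controls both the objective and the constraint violation. If $\mu>0$, the condition number of $F$ is at most $39L/\mu$, so the accelerated linear rate transfers as well.

\begin{remark}\longthmtitle{What is counted}
The subproblems in~\eqref{eq:oracle} use only known data and are assumed to be solved exactly. For polyhedral $\DD$ they are convex quadratically constrained quadratic programs, with one additional constraint per past query. For the particular rate $O(1/N^2)$, dedicated methods~\cite{BT09,ZL} avoid our logarithmic factor. The benefit of the reduction is that it covers all deterministic methods without further analysis.
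\end{remark}

\section{Limits of Penalty Functions with Bounded Cost}\label{sec:lower}
Throughout this section, $p=0$, $\mu=0$, $L=1$ and
\begin{equation}\label{eq:domain}
\DD=B\times\real^{n-m},
\end{equation}
where $B\subset\real^m$ is a regular simplex centered at the origin, with inradius $1$ and circumradius $m$. Thus $\DD$ is described by $m+1$ linear inequalities, all known to the oracle.

\begin{theorem}\longthmtitle{No bounded number of local calls suffices}\label{thm:lower}
For all $m\ge1$, $K>0$ and $r\ge1$, there is a finite $N$ with the following property. If $n\ge m+N+1$, then no $r$-local oracle for~\eqref{eq:domain} with at most $m$ calls per query is $K$-exact for $N$ queries.
\end{theorem}

\begin{theorem}\longthmtitle{One call per query}\label{thm:one}
Let $m=1$ and $n\ge N+2$. If an $r$-local oracle for~\eqref{eq:domain} with one call per query is $K$-exact for $N$ queries, then $K\ge c_r(N-11)$, where $c_r>0$ depends only on $r$.
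\end{theorem}

Corollary~\ref{co:cost}(ii) attains $K=288N$ with one call at the query point. Theorem~\ref{thm:one} is therefore sharp up to a constant.

\subsection{Reduction to a Game}
A \emph{profile} is a $C^2$ function $P:\real^m\to\real$ with $\frac18I\preceq\nabla^2P\preceq\frac12I$. Let $\PP$ be the set of profiles, and define
\[
\Gamma_{P,P'}(x)=P(x)-P'(x)+4\|\nabla P(x)-\nabla P'(x)\|^2.
\]
We also set
\[
R=r(m+2),\qquad C=\tfrac12m^2+2\cdot36^{m+1}(R+1)^2.
\]
The next lemma places different profiles at distant query points of one objective function. It uses a resisting oracle~\cite{NY83} and, as in~\cite{GN15}, a smoothed maximum of affine functions.

\begin{lemma}\longthmtitle{Answers forced by exactness}\label{lem:game}
Let $n\ge m+N+1$, and suppose an $r$-local oracle for~\eqref{eq:domain} with at most $m$ calls per query is $K$-exact for $N$ queries. Fix $S>0$ and $\delta\in(0,1]$, and consider the following game of $N$ rounds. In round $k$, we choose $P_k\in\PP$ with $|P_k(0)|+\|\nabla P_k(0)\|\le S$. An opponent who knows $P_1,\dots,P_{k-1}$ successively picks points $x^1,\dots,x^m$ of norm at most $R$, learns $P_k$ and $\nabla P_k$ at each, and announces a number $\theta_k$. The opponent has a deterministic strategy which ensures
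\begin{equation}\label{eq:range}
-\delta\le\theta_k-\min_BP_k\le KC
\end{equation}
and, for all $i,i'<k$,
\begin{equation}\label{eq:forced}
\theta_k\le\frac{\theta_i+\theta_{i'}}2+\max_j\frac{(\Gamma_{P_k,P_i}+\Gamma_{P_k,P_{i'}})(x^j)}2+\delta.
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Notation.} For $P\in\PP$, let $\tilde P=(P^*-\frac12\|\cdot\|^2)^*$. This function is convex with $1$-Lipschitz gradient, because $P^*$ is $2$-strongly convex. Given $x$ and $\sigma=\nabla P(x)$, the affine function
\[
\tau_{P,x}(v)=P(x)+\sigma^\top(v-x)+\tfrac12\|\sigma\|^2
\]
is tangent to $\tilde P$ at $x-\sigma$. For another profile $P'$, strong convexity gives
\begin{align}
\inf(\tilde P'-\tau_{P,x})&=\min_v\{P'(v)-P(x)-\sigma^\top(v-x)\}\notag\\
&\ge-\Gamma_{P,P'}(x).\label{eq:offset}
\end{align}
Choose $A$ such that, for all profiles allowed in the game and all $\|x\|\le R$, the infimum in~\eqref{eq:offset} has absolute value at most $A$, and $|\tilde P|,|\tau_{P,x}|\le A$ on the ball of radius $2R+S$. Set
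\begin{gather*}
H=2A+2,\quad M=(N+1)H,\quad\eta_j=6^{j-m-1}\delta,\\
\epsilon=\frac{\eta_0}{2(R+1)},\qquad D=\frac{N^2M}\epsilon.
\end{gather*}
Write points of $\real^n$ as $(x,w)$, with $x\in\real^m$ and $w=(w_0,w_1,\dots)$. Define $z_k=(0,De_k)$ and
\[
\UU_k=\{(x,w):\|x\|\le2R+S,\ \|w-De_k\|\le R+1\}.
\]

\emph{Step 2: The strategy.} In round $k$ the opponent submits $z_k$ to the oracle, responds to its calls, and announces $\theta_k=F_k+kH$. By adding calls at $z_k$, we may assume there are exactly $m$ of them. Let the $j$th call be $y=(x^j,w^j)$. The opponent picks $x^j$, forms $\tau=\tau_{P_k,x^j}$, and creates the affine function
\[
\pi(x,w)=\tau(x)+\epsilon w_0+\frac1D\sum_{i=1}^Nb_iw_i-\eta_j,
\]
where
\[
b_i=\begin{cases}-iH+\inf(\tilde P_i-\tau)-\delta,&i<k,\\-kH,&i=k,\\-iM,&i>k.\end{cases}
\]
Let $h$ be the maximum of all the affine functions created so far. The response is the value and gradient of $E_1h$ at $y$. We call $\prox_h(y)$ the \emph{anchor} of this call. Enlarging $h$ by an affine function that does not exceed it at any anchor changes no previous response.

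\emph{Step 3: Consistency.} We prove three statements by induction on the calls. Each call of round $k$ is within distance $R$ of $z_k$. No new affine function exceeds $h$ at an earlier anchor. The anchor $(\hat x,\hat w)$ of call $j$ in round $k$ lies in $\UU_k$ and satisfies
\begin{equation}\label{eq:anchor}
h(\hat x,\hat w)\ge\tilde P_k(\hat x)-kH-4\eta_j.
\end{equation}

Each affine function created so far has $\|\nabla_x\pi\|\le S+R/2$ and $\|\nabla_w\pi\|\le2\epsilon\le1$. For a sufficiently negative constant $c$, all previous responses agree with $f=E_1\max\{h,c\}$, where $f=c$ before the first call. This function attains its minimum on $\DD$, at points with $w_0$ sufficiently negative. Its projected gradient step at $z_k$ has length at most $m+1$. By~\eqref{eq:local}, the next call is within distance $R$ of $z_k$.

The new function $\pi$ therefore obeys the same gradient bounds. Hence the new anchor lies in $\UU_k$, and
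\begin{equation}\label{eq:near}
|\pi(x,w)-(\tau(x)+b_i-\eta_j)|\le\eta_0\quad\text{on }\UU_i.
\end{equation}
For $i<k$, this gives $\pi\le\tilde P_i-iH-\delta$ on $\UU_i$. It also gives $\pi\le\tilde P_k-kH-5\eta_{j-1}$ on $\UU_k$. By~\eqref{eq:anchor} and $\delta=6\eta_m$, the function $\pi$ is below $h$ at all earlier anchors.

It remains to prove~\eqref{eq:anchor} for the new anchor. Functions from earlier rounds are at most $A-M$ on $\UU_k$, so $h\le\tilde P_k-kH$ there. Let $\bar x=x^j-\nabla P_k(x^j)$. The candidate $(\bar x,w^j)\in\UU_k$ shows that $E_1h(y)+kH\le P_k(x^j)$. On the other hand,~\eqref{eq:near} gives
\begin{align*}
E_1h(y)+kH&\ge\tau(\hat x)+\tfrac12\|\hat x-x^j\|^2-2\eta_j\\
&=P_k(x^j)+\tfrac12\|\hat x-\bar x\|^2-2\eta_j.
\end{align*}
Hence $\frac12\|\hat x-\bar x\|^2\le2\eta_j$. Since $\tau$ is tangent to $\tilde P_k$ at $\bar x$, we get $\tau(\hat x)\ge\tilde P_k(\hat x)-2\eta_j$. With~\eqref{eq:near}, this proves~\eqref{eq:anchor}.

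\emph{Step 4: A nearby solution.} At the end of round $k$, let $x^\circ$ minimize $P_k$ on $B$. Put $\sigma=\nabla P_k(x^\circ)$ and
\begin{align*}
\pi^\circ(x,w)&=\tau_{P_k,x^\circ}(x)-kH-\delta,\\
z^\circ&=(x^\circ,\ De_k-(\delta/\epsilon)e_0).
\end{align*}
By~\eqref{eq:anchor} and the choice of $H$, the function $\pi^\circ$ is below $h$ at all anchors. So the instance $f=E_1\max\{h,\pi^\circ\}$ produces the same first $k$ answers. This instance is used only for comparison, and $h$ is left unchanged.

At $z^\circ-(\sigma,0)$, the function $\pi^\circ$ equals $\tilde P_k(x^\circ-\sigma)-kH-\delta$. This is at least $h$ at that point, because $\epsilon w_0=-\delta$ and functions from earlier rounds are at most $A-M$. Therefore $\nabla f(z^\circ)=(\sigma,0)$. It follows that $z^\circ$ minimizes $f$ on $\DD$, with $f^*=P_k(x^\circ)-kH-\delta$. Properties (a)--(c) give
\[
f^*\le F_k\le f^*+\tfrac K2\|z_k-z^\circ\|^2\le f^*+KC,
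\]
which implies~\eqref{eq:range}.

\emph{Step 5: A distant solution.} Let $\bar z=(z_i+z_{i'})/2$. Each affine function created so far satisfies
\[
\pi(\bar z)-\pi(z_k)=\tfrac12(b_i+b_{i'})-b_k,
\]
with its own coefficients $b$. Let $d$ be the least of these numbers. For functions of round $k$, they lie in $[H-A-1,NH+A]$. For functions of earlier rounds, they are at least $M$. Thus $d>0$, and~\eqref{eq:offset} gives
\[
d\ge\Big(k-\frac{i+i'}2\Big)H-\max_j\frac{(\Gamma_{P_k,P_i}+\Gamma_{P_k,P_{i'}})(x^j)}2-\delta.
\]
For $T>1$, let $z^T=\bar z+T(z_k-\bar z)\in\DD$ and $c_T=h(\bar z)-Td$. Then $h(z^T)\le c_T$. For large $T$, the instance $E_1\max\{h,c_T\}$ produces the same first $k$ answers. It has solution $z^T$ and optimal value $c_T$. Convexity of its penalty function gives
\[
F_k\le\Big(1-\frac1T\Big)\frac{F_i+F_{i'}}2+\frac{c_T}T.
\]
Letting $T\to\infty$ yields $F_k\le(F_i+F_{i'})/2-d$, which implies~\eqref{eq:forced}.
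\end{IEEEproof}

With one call, an explicit choice of profiles finishes the argument.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
We may assume $N\ge12$. Let $J=\lfloor(N-1)/2\rfloor$, $\delta=1/64$ and $S=N(R+1)$. We play profiles $x^2/8+\sigma x+b$ in two chains. The chains start in rounds $1$ and $2$, with $b=0$ and $\sigma=\pm J/16$. Since $B=[-1,1]$, inequality~\eqref{eq:range} shows that both start with
\[
\theta_k-P_k(0)\le KC+\tfrac18-\tfrac J{16}.
\]

In each later round, $x^1$ is determined by the past, so we know it before choosing $P_k$. If $x^1\ge0$, take the last profile $P_i$ of the positive chain and play $P_k=P_i-(x-x^1)/16$. Otherwise, take the last profile of the negative chain and play $P_k=P_i+(x-x^1)/16$. In both cases $P_k(0)\ge P_i(0)$ and $\Gamma_{P_k,P_i}(x^1)=1/64$. By~\eqref{eq:forced} with $i'=i$, the quantity $\theta-P(0)$ increases by at most $1/32$ along the chain.

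By round $2J+1\le N$, one chain has made $J$ steps and reached $\sigma=0$. There $\min_BP=P(0)$, so~\eqref{eq:range} gives
\[
-\tfrac1{64}\le KC+\tfrac18-\tfrac J{32}.
\]
Hence $K\ge(N-11)/(64C)$.
\end{IEEEproof}

\subsection{Any Fixed Number of Calls}
We first remove the memory of the opponent by playing until its answers stop decreasing.

\begin{lemma}\longthmtitle{A limiting strategy}\label{lem:limit}
If Theorem~\ref{thm:lower} fails for $m,K,r$, then there are maps $\Theta:\PP\to\real$ and $x^1,\dots,x^m:\PP\to\{x:\|x\|\le R\}$ with the following properties.
\begin{enumerate}[(i)]
\item $0\le\Theta(P)-\min_BP\le KC$.
\item For all $P,P',P''\in\PP$,
\begin{align*}
2\Theta(P)&\le\Theta(P')+\Theta(P'')\\
&\quad+\max_j\,(\Gamma_{P,P'}+\Gamma_{P,P''})(x^j(P)).
\end{align*}
\item The map $x^1$ is constant. If $P'=P$ near each of $x^1(P),\dots,x^j(P)$, then $x^i(P')=x^i(P)$ for $i\le\min\{j+1,m\}$. If $j=m$, then also $\Theta(P')=\Theta(P)$.
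\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By assumption, Lemma~\ref{lem:game} is available for every $N$. Fix a finite set $\mathcal A\subset\PP$ and $\delta\in(0,1]$. Take $S$ large enough for $\mathcal A$, and take $N>|\mathcal A|(2+KC/\delta)$. This is possible because $C$ depends on neither $N$ nor $S$.

Before each round, let $\theta(P)$ be the number the opponent would announce if we played $P\in\mathcal A$. Play a profile that is new, or for which $\theta(P)$ is more than $\delta$ below all its earlier announcements. By~\eqref{eq:range}, each profile is played at most $2+KC/\delta$ times. So we reach a round in which no profile qualifies. In that round, every $P\in\mathcal A$ has an earlier announcement that is at most $\theta(P)+\delta$. By~\eqref{eq:forced}, the numbers $\theta(P)$ and the points $x^j(P)$ that the opponent would pick satisfy (ii) on $\mathcal A$, up to an error $4\delta$.

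Extend these maps outside $\mathcal A$ by $\min_BP$ and $0$, respectively. As $\mathcal A$ increases and $\delta\to0$, Tychonoff's theorem provides a pointwise convergent subnet. Its limit satisfies (i) and (ii), and $x^1$ is constant. Suppose $P'=P$ on an open set containing the first $j$ limit points of $P$. Eventually along the subnet, both profiles belong to $\mathcal A$ and the first $j$ points picked for $P$ lie in this set. The opponent then receives the same first $j$ responses for $P$ and $P'$. Passing to the limit gives (iii).
\end{IEEEproof}

Property (i) forces $\Theta$ to curve downward in $m$ independent directions somewhere. We show that each call after the first accounts for at most one of them.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Suppose the theorem fails, and take the maps of Lemma~\ref{lem:limit}. Property (ii) with $P''=P'$ gives
\begin{equation}\label{eq:cert}
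\Theta(P)\le\Theta(P')+\max_j\Gamma_{P,P'}(x^j(P)).
\end{equation}
Hence $\Theta$ is uniformly continuous for the $C^1$ norm on the ball of radius $R$, and $\Theta(P+b)=\Theta(P)+b$ for constants $b$. Property (ii) with $P\pm Q$ gives
\[
2\Theta(P)\le\Theta(P+Q)+\Theta(P-Q)+8\max_{\|x\|\le R}\|\nabla Q(x)\|^2.
\]
So $\Theta$ is semiconvex on every affinely parametrized finite-dimensional family of profiles.

Call a profile \emph{interior} if its two Hessian bounds hold with uniform slack. Let $P$ be interior, and let $V$ be a finite-dimensional space of $C^2$ functions with bounded Hessians, equipped with any Euclidean norm. We call $(P,V)$ a \emph{peak} if there are a linear functional $\omega$ and $c>0$ such that
\begin{equation}\label{eq:peak}
\Theta(P+Q)\le\Theta(P)+\omega(Q)-c\|Q\|^2
\end{equation}
for all small $Q\in V$. Passing to a subspace of $V$ preserves this property.

\emph{Step 1: An initial peak.} By (i),
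\[
\Theta(\|x\|^2/8+\sigma^\top x)\le\tfrac18-\|\sigma\|+KC.
\]
On a large ball of vectors $\sigma$, the left-hand side is thus greater at the center than anywhere on the boundary. This remains true after adding $c\|\sigma\|^2$ for small $c>0$. A maximizer of the sum yields a peak whose space consists of the linear functions. Since $\Theta$ commutes with the addition of constants, we obtain a peak $(P,V)$ with
\[
V=\{x\mapsto\sigma^\top(x-x^1):\sigma\in\real^m\}.
\]
This space has dimension $m$, and its elements vanish at $x^1$.

\emph{Step 2: From a point to a neighborhood.} Let $(P,V)$ be a peak of dimension $d\ge1$. Suppose the elements of $V$ vanish near $x^1(P),\dots,x^{j-1}(P)$ and vanish at $y=x^j(P)$. We claim that there is a peak $(P',V')$ of dimension $d$ such that the elements of $V'$ vanish near $x^1(P'),\dots,x^j(P')$.

This is clear if $y$ is one of the earlier points. Otherwise, take nested closed balls that shrink to $y$ and exclude the earlier points. Let $\chi_l$ be a smooth function supported in the $l$th ball and equal to $1$ near $y$. Consider the profiles
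\begin{equation}\label{eq:family}
\hat P=P+Q+\sum_{l\ge1}\chi_lQ_l,
\end{equation}
where $Q,Q_l\in V$, $\|Q\|\le\epsilon_0$ and $\|Q_l\|\le\epsilon_l$. Choose $\epsilon_0>0$ so small that~\eqref{eq:peak} holds and $P+Q$ is interior for $\|Q\|\le2\epsilon_0$. Then choose the $\epsilon_l>0$ so small that, even with all radii doubled, the series converges uniformly in $C^2$, the profile $\hat P$ is interior, and the series changes $\Theta$ by at most $c\epsilon_0^2/8$. Give the parameters the product of the uniform probability measures.

Let $Z$ be the set of parameters for which $(\hat P,V)$ is a peak. Bounding $\|\omega\|$ from above, and $c$ and the radius in~\eqref{eq:peak} from below, exhibits $Z$ as a countable union of closed sets. For fixed $(Q_l)$, the function
\[
Q\mapsto\Theta(\hat P)-\omega(Q)+\tfrac c2\|Q\|^2
\]
is larger at $0$ than on the sphere $\|Q\|=\epsilon_0$. It therefore has an interior maximizer $\bar Q$. Subtracting $\frac c4\|Q-\bar Q\|^2$ makes the maximum strict. By Proposition~\ref{prop:AJ}(ii), there is a set of $Q$ of positive measure at which $\Theta(\hat P)+\frac c4\|Q\|^2$ plus some linear function has a local maximum. These $Q$ give peaks, so $Z$ has positive measure.

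Let $Z_l$ be the closed set of parameters for which
\begin{equation}\label{eq:flat}
\Theta(\hat P+\chi_lW)\ge\Theta(\hat P)-4\sup_x\|\nabla(\chi_lW)(x)\|^2
\end{equation}
for all $W\in V$ with $\|W\|\le\epsilon_l$. Given $\hat P$, for large $l$ the support of $\chi_l$ contains no point $x^i(\hat P)$ other than $y$. Since $W(y)=0$, the function $\chi_lW$ then vanishes at every $x^i(\hat P)$, and~\eqref{eq:cert} implies~\eqref{eq:flat}. The sets $Z_l$ therefore cover the parameter space, and some $Z\cap Z_l$ has positive measure.

By Fubini's theorem, we can fix all $Q_{l'}$ with $l'\ne l$ so that the section $Y$ of $Z\cap Z_l$ in the variables $(Q,Q_l)$ has positive Lebesgue measure. The function $\vartheta(Q,Q_l)=\Theta(\hat P)$ is semiconvex. By~\eqref{eq:flat}, $\nabla_{Q_l}\vartheta=0$ at each point of $Y$ where $\vartheta$ is differentiable. Choose a point of $Y$ that is a density point of $Y$ and at which Proposition~\ref{prop:AJ}(i) applies. The derivative of $\nabla_{Q_l}\vartheta$ vanishes there. By symmetry and the peak property, the Hessian at this point has the form
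\[
\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix},\qquad\Sigma\prec0.
\]
In particular, it is negative definite on the directions $(W,-W)$.

Let $P'$ be the profile at the chosen point, and let $V'=(1-\chi_l)V$. Moving in the direction $(W,-W)$ adds $(1-\chi_l)W$ to $P'$. Negative definiteness thus shows that $\dim V'=d$ and that $(P',V')$ is a peak. By~\eqref{eq:family}, $P'=P$ near $x^1(P),\dots,x^{j-1}(P)$. Property (iii) then gives $x^i(P')=x^i(P)$ for $i\le j$. The elements of $V'$ vanish near all these points, which proves the claim.

\emph{Step 3: Counting dimensions.} Apply Step 2 with $j=1$ to the initial peak. For each $j=2,\dots,m$, restrict to the subspace $\{Q\in V:Q(x^j(P))=0\}$ and apply Step 2 again. Each restriction removes at most one dimension. We end with a peak $(P,V)$ such that $\dim V\ge1$ and all elements of $V$ vanish near $x^1(P),\dots,x^m(P)$. By (iii), $\Theta(P\pm Q)=\Theta(P)$ for small $Q\in V$. Adding~\eqref{eq:peak} for $Q$ and $-Q$ gives $0\le-2c\|Q\|^2$, a contradiction for $Q\ne0$.
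\end{IEEEproof}

\section{Conclusions}
A smooth convex program with known Lipschitz constants and a known multiplier bound can be presented to any deterministic first-order method as an unconstrained smooth convex problem, with the same solutions and optimal value. The procedure that does so uses memory and a logarithmic number of calls per query. For deterministic local procedures, no constant number of calls works for all polyhedra, and with a single call the best Lipschitz constant grows linearly with the number of queries. Our general lower bound uses compactness and gives no growth rate, so we have not shown that the logarithm is optimal. Other open questions are whether locality can be dropped from the lower bounds, and whether the subproblems of the oracle admit an efficient distributed implementation.

\end{document}
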